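\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\err}{O(n^{3/4})}

\begin{document}
\title{When Control Does Harm:\\ Queueing Networks with Control Vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study control vacations, introduced by Kanavetas, Koopmans and Spieksma for the M/M/1 queue, in open Markovian queueing networks. A station whose control is on vacation serves at fixed baseline rates. We show that a stable baseline and a stable control policy can combine into an unstable system.

For every $r$ we construct one network with a stable baseline, and one deterministic schedule of ever longer vacations, under which the mean queue length diverges for every non-idling local rule of radius $r$. Such a rule sees the current busy period of the stations within distance $r$, and does not know the arrival or baseline rates. In particular, a FIFO or processor sharing Kelly network can be destabilised by speeding up some of its servers from time to time.

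For back-pressure control with one sensor, exponential lifetimes and a fixed repair time, we determine, up to the endpoints, the vacation fractions for which given bounds on the load and the baseline guarantee stability. Stability can fail at arbitrarily light load and with arbitrarily rare vacations.

We also give an explicit policy, based on the routing matrix and all current queue lengths, that is stable under every vacation schedule whenever the baseline is stable.
\end{abstract}

\section{Introduction}

This paper concerns queueing networks whose stations fall back on fixed service rates when their controller is unavailable. Urban traffic lights are an example. They adapt to measured queues while the detectors work, and follow a fixed-time plan when the detectors fail. If each mode can carry the traffic, one would like to conclude that alternating between them is harmless.

Vacations of the server are a classical subject, see Doshi~\cite{doshi}. Vacations of the \emph{control} were introduced by Kanavetas, Koopmans and Spieksma~\cite{KKS}, following their work on a single control period~\cite{KKS0}. For an M/M/1 queue with a stable baseline rate, they give a condition under which repeatedly repairing a sensor lowers the average cost. They propose to study other forms of control, including priorities, in the same way. In their model a comparison of busy periods shows that the alternating system is stable. In a network this first step is already in doubt.

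We address the following questions.
\begin{itemize}
\item Can control destabilise a stable baseline just because it is intermittent?
\item What does a controller need to know in order to rule this out?
\end{itemize}

Under permanent control, local information suffices for stability. Some natural disciplines are unstable in subcritical networks~\cite{LK,RS}, and stability need not be monotone in the service rates~\cite{DHV}. However, processor sharing is stable in every subcritical multiclass network~\cite{kelly,bramson}. So is the back-pressure policy~\cite{TE,DL}, which looks one step ahead and underlies max-pressure signal control~\cite{varaiya}. Neither needs the arrival rates.

With control vacations both guarantees are lost. Theorem~\ref{thm:local} shows that \emph{every} non-idling local rule fails, where a local rule sees the current busy period of a bounded neighbourhood and does not know the arrival or baseline rates. The example uses vacations of unbounded length and a baseline that is close to critical at some queues. Theorem~\ref{thm:bp} treats back-pressure, which may idle, under the sensor model of \cite{KKS} with a constant repair time. It gives the exact worst-case range of harmful vacation fractions, except for its endpoints. Theorem~\ref{thm:safe} shows that global information removes the problem: one policy that uses the routing matrix and all queue lengths tolerates every schedule, provided the baseline is stable.

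The closest earlier work concerns particular policies. Borodin et al.~\cite{BOR} show, in an adversarial packet model, that the longest-in-system protocol can be destabilised by changing link capacities. Liang and Modiano~\cite{LM} show that back-pressure fails when an uncontrollable node withholds service. They obtain rate stability in a stationary environment by means of virtual queues. In our examples every queue that is out of control is served faster than its arrival rate. MaxWeight without downstream terms is known to be unstable in some multihop networks~\cite{AZ,BDW}, and we borrow from Bramson et al.~\cite{BDW} the device of splitting a flow over many parallel queues.

\subsection*{Problem description}

There are $K$ queues. Customers arrive at queue $k$ according to a Poisson process of rate $\alpha_k\geq0$. After service at $k$ they move to queue $l$ with probability $P_{kl}$, and they leave with the remaining probability. The spectral radius of $P$ is less than one. We put
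$$G=(I-P^{\top})^{-1},\qquad \lambda=G\alpha,$$
and assume that $\lambda>0$. Vector inequalities are componentwise and $|\cdot|$ is the $\ell_1$-norm.

The queues are partitioned into stations, and $x^j$ is the restriction of a vector $x$ to station $j$. Station $j$ has a compact convex set $\A_j$ of non-negative service rate vectors, which is closed under decreasing a coordinate. Let $\A=\prod_j\A_j$. A station is \emph{ordinary} if it is one server with a capacity $\nu_k$ for each of its queues, so that $\A_j=\{\sigma\geq0:\sum_k\sigma_k/\nu_k\leq1\}$. It is \emph{non-idling} if, whenever it is under control and not empty, it devotes the whole server to non-empty queues.

The \emph{baseline} is a vector $\mu\in\A$. A \emph{vacation schedule} consists of processes $S_j(t)\in\{0,1\}$. If $S_j(t)=1$, the policy chooses $\sigma^j(t)\in\A_j$. If $S_j(t)=0$, then $\sigma^j(t)=\mu^j$. A non-empty queue $k$ completes services at rate $\sigma_k(t)$. Policies and schedules are non-anticipating, and the initial state is deterministic. With $Q(t)$ the vector of queue lengths, the average expected holding cost is
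$$g=\limsup_{t\to\infty}\frac1t\int_0^t\E|Q(s)|\,ds.$$
The system is \emph{stable} if $g<\infty$. Without control it is a Jackson network, so the baseline is stable exactly when $\mu>\lambda$.

We say that a schedule has \emph{availabilities} $p_j$ if there is a constant $C$ such that
\begin{equation}\label{eq:avail}
\Big|\E\Big[\int_t^{t+h}(S_j(s)-p_j)\,ds\;\Big|\;\mathcal F_t\Big]\Big|\leq C\qquad\text{for all $j$ and all }t,h\geq0,
\end{equation}
where $\mathcal F_t$ is the history up to time $t$. The main example is the \emph{renewal schedule}. Here all stations share one sensor with state $S(t)$. It has an $\exp(\beta)$ lifetime and is repaired $T>0$ time units after each breakdown. Put
$$p=\frac1{1+\beta T},\qquad\delta=1-p,$$
so that $\delta$ is the vacation fraction. If $R(t)\in[0,T]$ is the remaining repair time, then
\begin{equation}\label{eq:mart}
R(t)-R(0)-\frac1p\int_0^t(S(s)-p)\,ds
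\end{equation}
is a martingale, with jumps of size $T$ at rate at most $\beta$. Hence (\ref{eq:avail}) holds with $p_j=p$.

The paper is organised as follows. Section~\ref{sec:safe} constructs the policy that tolerates all schedules. Section~\ref{sec:local} proves the failure of non-idling local rules. Section~\ref{sec:bp} analyses back-pressure, and Section~\ref{sec:num} evaluates the resulting thresholds in three cases.

\section{The water-filling policy}\label{sec:safe}

We construct one Lyapunov function for all stable Jackson networks with routing matrix $P$. It is a smoothed maximum of workloads. Such maxima are classical test functions~\cite{DM}, and scheduling on upstream work appears in \cite{SM}. Adjusting a potential at the boundary in order to obtain MaxWeight weights is an idea of Meyn~\cite{meyn}, who uses a different boundary condition.

Let $u=G\mathbf 1\geq\mathbf 1$ and $\gamma=1/\max_ku_k$. For $q\geq0$ put $z_k=(Gq)_k/u_k$. The numerator is the expected number of services that the customers present still require at queue $k$. Let $s\geq0$ be the unique solution of
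\begin{equation}\label{eq:level}
\gamma s=\sum_k(z_k-s)^+,
\end{equation}
and define
$$w_k(q)=\frac{(z_k-s)^+}{u_k},\qquad V(q)=\frac12\Big(\gamma s^2+\sum_k\big((z_k-s)^+\big)^2\Big).$$
For given $z$, the solution of (\ref{eq:level}) minimises the last expression over all $s$.

\begin{definition}
Under the \emph{water-filling policy}, each station $j$ that is under control maximises $w^j(Q(t))\cdot\sigma^j$ over $\A_j$.
\end{definition}

The policy does not use $\alpha$, $\mu$, the schedule or the past. It does use all queue lengths whenever some station is under control. With a single sensor it needs no observations during vacations.

\begin{proposition}\label{prop:V}
Let $\Lambda=|\alpha|+\max_{\sigma\in\A}|\sigma|$.
\begin{enumerate}
\item The function $w$ is non-negative and Lipschitz, and $w_k(q)=0$ if $q_k=0$.
\item $|w(q)|\geq\gamma^3|q|/(2K)$.
\item In state $q$, under any $\sigma\in\A$, the drift of $V$ is at most $w(q)\cdot(\lambda-\sigma)+K\Lambda/2$.
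\end{enumerate}
\end{proposition}
\begin{proof}
The level $s$ is non-decreasing in $z$, and increases by at most $c$ if all $z_k$ increase by $c$. Thus $w$ is Lipschitz. Let $z^\ast=\max_kz_k$. Equation~(\ref{eq:level}) gives $z^\ast-s\leq\gamma s$, so that
$$s\geq z^\ast/(1+\gamma)\geq(1-\gamma)z^\ast.$$
We have $Gq=q+P^{\top}Gq$ and $u=\mathbf 1+P^{\top}u$. If $q_k=0$, it follows that $u_kz_k\leq z^\ast(u_k-1)$. Hence $z_k\leq(1-\gamma)z^\ast\leq s$, which proves part 1.

For part 2, combine $|w|\geq\gamma^2s\geq\gamma^2z^\ast/2$ with $|q|\leq|Gq|\leq Kz^\ast/\gamma$.

Each $z_k$ is a convex combination of the queue lengths, so a transition $q\to q'$ changes it by at most one. Using the old value of $s$ to bound $V(q')$ gives
$$V(q')-V(q)\leq w(q)\cdot G(q'-q)+K/2.$$
The drift of $(Gq)_k$ is $\lambda_k-\sigma_k\mathbf 1_{\{q_k>0\}}$. By part 1 the indicator can be dropped after multiplication by $w_k$. The total transition rate is at most $\Lambda$, and part 3 follows.
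\end{proof}

By part 1, ties can be broken so that ordinary stations are non-idling. The next proposition allows us to average over the schedule.

\begin{proposition}\label{prop:avg}
Let the schedule have availabilities $p_j$. Suppose that a function $U\geq0$ of at most quadratic growth has drift at most
$$C-\epsilon|Q(t)|+\sum_j(S_j(t)-p_j)f_j(Q(t)),$$
where $\epsilon>0$ and the $f_j$ are Lipschitz. Then $g<\infty$.
\end{proposition}
\begin{proof}
Integrate over $[t,t+h]$ and replace $Q(s)$ by $Q(t)$. As the transition rates are bounded, the expected error is $O(h^2)$. Equation~(\ref{eq:avail}) then gives
$$\E U(Q(t+h))-\E U(Q(t))\leq-(\epsilon h-C')\,\E|Q(t)|+C'(1+h^2),$$
with $C'$ independent of $t$ and $h$. Choose $h=(C'+1)/\epsilon$ and sum over $t=0,h,2h,\dots$. The averages of $\E|Q(nh)|$ are bounded, and therefore so are the time averages.
\end{proof}

\begin{theorem}\label{thm:safe}
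The following holds in every network.
\begin{enumerate}
\item If $\mu\geq\lambda+\epsilon\mathbf 1$ with $\epsilon>0$, then under every vacation schedule the water-filling policy satisfies
$$g\leq\frac{K^2\Lambda}{\gamma^3\epsilon}.$$
\item Let the baseline be arbitrary and let the schedule have availabilities $p_j$. The water-filling policy is stable if, for some $\sigma\in\A$,
\begin{equation}\label{eq:cap}
\lambda^j<p_j\sigma^j+(1-p_j)\mu^j\qquad\text{for all }j.
\end{equation}
If any policy is stable, then (\ref{eq:cap}) holds with $\leq$ for some $\sigma\in\A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every station satisfies $w^j\cdot\sigma^j(t)\geq w^j\cdot\mu^j$, whether it is under control or not. In part 1 the drift of $V$ is therefore at most $K\Lambda/2-\epsilon\gamma^3|q|/(2K)$. Integration gives the bound.

For part 2, put $f_j(q)=w^j\cdot\mu^j-\max_{\sigma^j\in\A_j}w^j\cdot\sigma^j$, and let $\epsilon$ be the smallest slack in (\ref{eq:cap}). The drift of $V$ is at most $K\Lambda/2-\epsilon|w|+\sum_j(S_j-p_j)f_j$, so Proposition~\ref{prop:avg} applies.

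Conversely, under a stable policy there are times $t_n\to\infty$ with $\E|Q(t_n)|/t_n\to0$. For all $t$,
\begin{equation}\label{eq:nec}
\lambda\leq\frac1t\,G\big(\E Q(t)-Q(0)\big)+\frac1t\int_0^t\E\sigma(s)\,ds.
\end{equation}
At station $j$ the last term lies in $p_j(t)\A_j+(1-p_j(t))\mu^j$, where $p_j(t)=t^{-1}\int_0^t\E S_j(s)\,ds\to p_j$. A subsequential limit along $t_n$ completes the proof.
\end{proof}

This also determines the leading term of the optimal cost when repairs are expensive.

\begin{corollary}
Let all stations share one sensor with $\exp(\beta)$ lifetime, which can be repaired at any time at cost $c_r$. Assume that $\lambda<\hat\sigma$ for some $\hat\sigma\in\A$. Let $g^\ast(c_r)$ be the infimum of the average expected holding and repair cost over all service and repair policies. Then
$$\lim_{c_r\to\infty}\frac{g^\ast(c_r)}{c_r}=\beta p^\ast,\qquad p^\ast=\min\{p\in[0,1]:\lambda\leq p\sigma+(1-p)\mu\text{ for some }\sigma\in\A\}.$$
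\end{corollary}
\begin{proof}
The expected number of repairs up to time $t$ is at least $\beta\int_0^t\E S(s)\,ds-1$. Together with (\ref{eq:nec}) this gives $g^\ast(c_r)\geq c_r\beta p^\ast$. For $p^\ast<p<1$, a convex combination of $\hat\sigma$ and the rate vector that attains $p^\ast$ gives (\ref{eq:cap}). The water-filling policy under the corresponding renewal schedule thus has finite holding cost and repair rate $\beta p$. Let $c_r\to\infty$ and then $p\downarrow p^\ast$.
\end{proof}

\section{Local rules}\label{sec:local}

In this section all stations are ordinary. Two stations are adjacent if a customer can move directly between them, in either direction. The $r$-neighbourhood of a station consists of the stations within distance $r$.

\begin{definition}
A \emph{local rule of radius $r$} chooses the action of each station by one and the same, possibly randomised, function of the following data:
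\begin{itemize}
\item the $r$-neighbourhood up to isomorphism, with its capacities, its routing probabilities and a numbering of the queues within each station;
\item the queue length and sensor paths in this neighbourhood, and the station's own actions, since the start of the neighbourhood's current busy period, with time measured from that start.
\end{itemize}
\end{definition}

FIFO, LIFO, processor sharing, longest-queue-first and priorities based on capacities or queue numbers all have radius $0$.

Our construction sends two identical Poisson streams into a station that cannot carry both. One is a regular flow and the other is a burst in a flow that is normally light. A local rule cannot tell them apart, so it sometimes delays the regular flow. The delayed customers are then added to the next burst.

\subsection{The network and the schedule}

The network is a ring of $M$ stages, with $M$ even. Stage $i$ contains two single-queue stations $E_i$ and $F_i$, called \emph{gates}, and a \emph{box}. The gates have baseline rate $1$. Their capacities are $4$ and $5/4$, respectively.

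The box has a \emph{light lane} and a \emph{heavy lane}. Each lane is a series of $r+1$ relays, one central queue and $r+1$ further relays. A relay is a single-queue station with capacity and baseline rate $70(r+1)$. The two central queues form one station and both have capacity $7/4$. Their baseline rates are $1/2$ in the light lane and $5/4$ in the heavy lane. The central queue of the heavy lane has number $1$ in odd stages and number $2$ in even stages. We number the lanes accordingly.

A customer leaving $E_i$ goes to $F_i$, through the light lane with probability $1/4$ and directly otherwise. After $F_i$ it traverses the heavy lane. It then leaves the network with probability $\theta$, and otherwise joins $E_{i+1}$. External arrivals occur at each $E_i$ at rate $\theta(1-\theta)$. Thus $\lambda_k=(1-\theta)/4$ in the light lanes and $\lambda_k=1-\theta$ elsewhere, and the baseline is stable.

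Proposition~\ref{prop:test} below provides a constant $c_0>0$ that depends on $r$ only. We choose $\ell$ such that a binomial$(\ell,c_0)$ variable is at least $300$ with probability at least $9/10$. We then fix $m$, $\theta$ and $M$ such that
$$m=2\ell+1,\qquad\theta=\frac1{86m},\qquad\pi:=(1-\theta)^{M-1}\leq\frac14.$$

The boxes are always under control. A \emph{step} of scale $n$ at stage $i$ lasts $14n$ time units. Gate $E_i$ is under control during $[0,n)$ and gate $F_i$ during $[2n,14n)$. Apart from this, all gates are on vacation. A \emph{block} of scale $n$ consists of $m$ steps of scale $n$ at consecutive stages.

The \emph{work} $W_i$ in box $i$ is the sum, over its customers, of the reciprocal capacities of the queues in the box that they have yet to leave. An entering customer brings work $4/7+1/35=3/5$. Under a non-idling rule, a non-empty box removes work at mean rate at least one. The drift of $W_i$ in a non-empty box is therefore at most
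\begin{equation}\label{eq:work}
\tfrac15\ \text{ if $E_i$ is under control},\qquad-\tfrac1{10}\ \text{ if $F_i$ is under control},\qquad-\tfrac14\ \text{ otherwise}.
\end{equation}
A state is \emph{$n$-prepared} if the gate $E_i$ of the next step holds at least $n$ customers and $W_k\leq n^{3/4}$ for all $k$.

A block is \emph{regular} up to a given time if, from its start until that time, the number of transitions of each type stays within $n^{2/3}$ of its compensator. By Doob's inequality, a block is regular up to its end with conditional probability at least $1-Cn^{-1/3}$. All estimates below are uniform over the non-idling local rules of radius $r$.

\subsection{Growth of the backlog}

Consider a step at stage $i$. Let $X$ be the initial content of $E_i$ and $X'$ the final content of $E_{i+1}$. Let $Y$ be the content of the heavy lane of box $i$ at time $n/10$ of the step.

\begin{proposition}\label{prop:step}
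Let $n$ be large. Suppose that all $W_k\leq n^{3/4}$ at the start of the step and that the block is regular up to the end of the step. Then all $W_k\leq(n/2)^{3/4}$ at the end, $|Q(t)|\geq X-43\theta n$ throughout, and
$$X'\geq\min\{X+Y/2,\,3n\}-43\theta n.$$
\end{proposition}
\begin{proof}
Apply (\ref{eq:work}) from the last time that a box was empty, or from time $0$ if there is none. For $k\neq i$ this gives $W_k(t)\leq(W_k(0)-t/4)^++O(n^{2/3})$. For box $i$ it gives $W_i(n)\leq n/5+\err$, and then $W_i=O(n^{2/3})$ on $[2n,14n]$. This proves the first claim.

It follows that, in any time interval of length $h$, at most $h+\err$ customers enter each $E_k$ with $k\neq i+1$ and each $F_k$ with $k\neq i$. The same holds for $F_i$ within $[2n,14n]$. A non-empty gate serves at rate at least one. Hence none of these gates grows by more than $\err$ over any such interval.

Let $A(t)$ count the arrivals to $E_i$ and $D(t)$ the departures from $E_{i+1}$ during $[0,t]$. On the way from the exit of $E_{i+1}$ to the entrance of $E_i$, no gate or box grows by more than $\err$. Each of the $M-1$ stages on this way thins the flow by a factor $1-\theta$, after which external arrivals are added. Consequently,
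$$A(t)\geq\pi D(t)+(1-\pi)(1-\theta)t-\err.$$
Let $N(t)$ be the number of customers in stage $i$ and $E_{i+1}$ together, and let $X_0$ be the initial content of $E_{i+1}$. At most $\frac54\theta t+\err$ customers leave the network from stage $i$. Thus
\begin{equation}\label{eq:N}
N(t)\geq X+X_0+(1-\pi)(t-D(t))-3\theta t-\err.
\end{equation}
Since $D(t)\leq t+\err$, the second claim follows.

Up to time $n/10$ the heavy lane releases at most $n/10-Y+\err$ customers. Including the external arrivals, we get $D(n/10)\leq X_0+n/10-(1-\theta)Y+\err$. As $E_{i+1}$ has rate one,
$$14n-D(14n)\geq(1-\theta)Y-X_0-\err.$$
Using $(1-\pi)(1-\theta)\geq1/2$ in (\ref{eq:N}) gives $N(14n)\geq X+Y/2-42\theta n-\err$.

It remains to locate these customers. Let $N'$ be $N(14n)$ minus the final content of $E_i$. If $E_i$ is empty at some time, its final content is $\err$. If not, it releases $17n-\err$ customers, while $E_{i+1}$ releases at most $14n+\err$. In both cases
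$$N'\geq\min\{X+Y/2,\,3n\}-42\theta n-\err.$$
If $F_i$ is empty at some time in $[2n,14n]$, then $X'\geq N'-\err$. If not, it releases $15n-\err$ customers in this interval, and $X'\geq15(1-\theta)n-12n-\err$. The error terms are below $\theta n$ for large $n$.
\end{proof}

Call a step \emph{successful} if $Y\geq n/100$, or if the block is not regular up to time $n/10$ of the step. The next proposition is the only place where locality is used.

\begin{proposition}\label{prop:test}
There is a constant $c_0>0$, depending only on $r$, with the following property. For each rule and all large $n$ there is a lane number $\iota\in\{1,2\}$ as follows. In a block of scale $n$ that starts in an $n$-prepared state, take a step other than the first whose heavy lane has number $\iota$. Given the history up to the start of the preceding step, this step is successful with probability at least $c_0$.
\end{proposition}
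\begin{proof}
All central stations have isomorphic neighbourhoods, and these lie inside the boxes. Consider an isolated box that is operated in the same way. Start it empty and feed its lanes by independent Poisson processes of rate one. The central station completes services at rate at most $7/4$. With probability $1-o(1)$, the box therefore holds at least $n/50$ customers at time $n/10$. So some lane $\iota$ holds at least $n/100$ customers with probability at least $1/2-o(1)$.

Let the given step be at stage $i$. We may assume regularity up to the start of the preceding step, since otherwise success is certain. As long as the block is regular, Proposition~\ref{prop:step} shows that every step starts with all $W_k\leq n^{3/4}$ and with $X\geq n-43\theta mn=n/2$.

We first prepare the box. During the preceding step, $E_i$ and $F_i$ are on vacation. The jumps of $W_i$ are at most one, and their rate is bounded in terms of $r$. By (\ref{eq:work}) there are $\eta,C_1>0$, depending only on $r$, such that $e^{\eta W_i}$ has drift at most $C_1-\eta e^{\eta W_i}/8$. Hence, $t$ time units into the preceding step, its conditional expectation is at most
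$$e^{\eta n^{3/4}-\eta t/8}+8C_1/\eta.$$
At $t=14n-1$ we thus have $W_i\leq C_2$ with probability at least $1/2$, where $C_2$ depends only on $r$.

Represent the potential service completions of $E_i$ and $F_i$ by Poisson processes. With probability $\frac34e^{-2}$, the last time unit of the preceding step contains none for $F_i$ and exactly one for $E_i$, routed directly to $F_i$. The box then receives no input. It needs at most $70(r+1)C_2$ completions to empty, and these occur at rate at least $7/4$. On a regular path $E_i$ is non-empty during this time unit, because $X\geq n/2$. We conclude that, with probability at least some $c_1(r)>0$, either regularity has failed, or the given step starts with an empty box and a non-empty $F_i$.

In the latter case, the potential completions of $E_i$ form a stream of rate $1$ towards the light lane and a stream of rate $3$ towards $F_i$. Those of $F_i$ form a stream of rate $1$ towards the heavy lane. The three streams are independent. The rule retains no information from the past, so we can couple box $i$ with the isolated box until $E_i$ or $F_i$ empties.

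On a regular path $E_i$ does not empty before time $n/10$, since $4n/10<n/2$. Meanwhile the content of $F_i$ dominates a random walk that starts at $1$, moves up at rate $3$ and moves down at rate $1$. This walk ever reaches zero with probability $1/3$. The step is therefore successful with probability at least $1/2-1/3-o(1)\geq1/7$. Take $c_0=c_1/7$.
\end{proof}

\begin{theorem}\label{thm:local}
For every $r\geq0$ there is a network of ordinary stations with $\mu>\lambda$ for which the following holds, starting from the empty state.
\begin{enumerate}
\item There are a deterministic vacation schedule and a constant $c>0$ such that, under every non-idling local rule of radius $r$,
$$\E|Q(t)|\geq c\,t^{2/3}\qquad\text{for all }t\geq1.$$
In particular, $g=\infty$.
\item There is a schedule, depending on past queue lengths, under which $|Q(t)|\to\infty$ with positive probability for every such rule.
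\end{enumerate}
In both schedules, only single-queue stations take vacations.
\end{theorem}
\begin{proof}
Let a block of scale $n\geq n_0$ start in an $n$-prepared state, with $n_0$ large. If the block is regular, iteration of Proposition~\ref{prop:step} shows that $|Q|\geq n/2$ throughout. It also shows that the next gate ends with at least
$$\min\Big\{n+\frac12\sum Y,\;3n\Big\}-\frac n2$$
customers, where the sum is over the steps. So the final state is $n/2$-prepared. It is $2n$-prepared if at least $300$ steps are successful.

Among steps $2,\dots,m$, every second one has heavy lane number $\iota$. Its success is decided before the following step starts. By Proposition~\ref{prop:test}, the number of successes dominates a binomial$(\ell,c_0)$ variable. For large $n_0$, the block is thus regular and ends in a $2n$-prepared state with probability at least $4/5$.

For part 1, keep all gates on vacation during $[0,1]$. With a positive probability that does not depend on the rule, at least $n_0$ customers arrive at $E_1$ and nothing else happens. Then run blocks of scales $2^kn_0$, $k=0,1,\dots$, starting at stage $1$. During block $k$, the time $t$ is at most a constant times $2^k$, and $\E|Q(t)|$ is at least a constant times $(8/5)^k$. Since $8/5>2^{2/3}$, part 1 follows.

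For part 2, start in the same way with a large scale $n_1$. After a block of scale $n_k$, put $n_{k+1}=2n_k$ if the state is $2n_k$-prepared, and $n_{k+1}=n_k/2$ otherwise. If the scale drops below $n_0$, leave the gates on vacation forever. Say that block $k$ fails if it is irregular or if $n_k<n_0$. Given no earlier failure, this has conditional probability at most $Cn_k^{-1/3}$, for a suitable $C$. As $\frac45\,2^{-1/3}+\frac15\,2^{1/3}<\frac9{10}$, we have
$$\E\big[n_k^{-1/3};\ \text{no failure before block }k\big]\leq(9/10)^{k-1}n_1^{-1/3}.$$
The probability of any failure is at most $10Cn_1^{-1/3}$, which is less than one for large $n_1$. If there is no failure, then $\sum_kn_k^{-1/3}<\infty$ almost surely. Hence $n_k\to\infty$, and $|Q|\geq n_k/2$ during block $k$.
\end{proof}

Under FIFO or processor sharing, this network is a stable Kelly network~\cite{kelly} for every fixed choice of the gates that are under control. The schedule does nothing except speed up one gate at a time.

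The rule's ignorance of the rates is essential. By Proposition~\ref{prop:V}, a policy that never serves a non-empty queue more slowly than a stable baseline is itself stable. Theorem~\ref{thm:local} also leaves open the behaviour of rules that idle, or that learn across busy periods. We now turn to the best known idling rule.

\section{Back-pressure control}\label{sec:bp}

The pressure of queue $k$ is $v_k(q)=q_k-\sum_lP_{kl}q_l$. The \emph{back-pressure policy} maximises $v(Q(t))\cdot\sigma$ over $\A$, with arbitrary tie-breaking. Throughout this section we use the renewal schedule.

Fix $0<\rho<1$ and $1<a\leq b$. Let $\mathcal N(\rho,a,b)$ be the class of networks with
$$\lambda/\rho\in\A,\qquad a\lambda\leq\mu\leq b\lambda.$$
Their load is at most $\rho$, and their baseline utilisations lie in $[1/b,1/a]$. As $\mu\in\A$, we may assume that $a\leq1/\rho$. Define
\begin{equation}\label{eq:deltas}
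\delta_0=\frac1{1+\rho(b-a)},\qquad\delta_1=\frac6{6+\rho(b-a)}.
\end{equation}
Note that $\delta<\delta_0$ is equivalent to $\delta b<\delta a+p/\rho$.

\subsection{Safe vacation fractions}

\begin{proposition}\label{prop:bpsafe}
If $\delta<\delta_0$ or $\delta>1/a$, then back-pressure is stable in every network of $\mathcal N(\rho,a,b)$.
\end{proposition}
\begin{proof}
Under any policy, the drift of $V$ is at most $K\Lambda/2+w\cdot(\lambda-\delta\mu)+(S-p)\,w\cdot\mu$. If $\delta a>1$, Proposition~\ref{prop:avg} applies.

Let $\delta<\delta_0$ and put $\psi(q)=\max_{\sigma\in\A}v\cdot\sigma$. Empty queues have $v_k\leq0$, and $\alpha\cdot q=\lambda\cdot v$. The drift of $\frac12\sum_kq_k^2$ is therefore at most
$$C+\big[\lambda\cdot v-p\psi-\delta\,\mu\cdot v\big]+(S-p)(\mu\cdot v-\psi).$$
We have $\psi\geq\lambda\cdot v^+/\rho$ and $\mu\cdot v\geq a\lambda\cdot v^+-b\lambda\cdot v^-$. Moreover $\lambda\cdot v^-\leq\lambda\cdot v^+$, because $\alpha\cdot q\geq0$. So the bracket is at most
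$$\big(\max\{1,\delta b\}-\delta a-p/\rho\big)\,\lambda\cdot v^+.$$
The coefficient is negative. Since $q\leq(I-P)^{-1}v^+$, the bracket is at most $-\epsilon|q|$ for some $\epsilon>0$, and Proposition~\ref{prop:avg} applies again.
\end{proof}

\subsection{Harmful vacation fractions}

Let $\delta_0<\delta<1/a$ and put $\kappa=\delta a<1$. We build a ring in which the vacations flush certain queues, so that downstream congestion no longer shows in the pressures.

Let $\Pi$ be the convex hull of $(0,0)$, $(x_0,0)$, $(x_0,y_1)$ and $(0,y_0)$, where $0\leq y_1\leq1/\rho<y_0$. Its upper edge runs from $(0,y_0)$ to $(x_0,y_1)$. Let $(x_1,1/\rho)$ be the point of this edge at height $1/\rho$. We require that
\begin{equation}\label{eq:poly}
y_0<x_1,\qquad L:=\kappa+px_0<\delta b.
\end{equation}
This holds for $y_1=1/\rho<y_0<x_0$ with $x_0$ close to $1/\rho$. If $\delta>\delta_1$, it also holds for the triangle with $y_1=0$, $y_0=2/\rho$ and $x_0=6/\rho$. Note that $L>\kappa+p/\rho>1$. Put
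$$d=\min\{\kappa+p/\rho-1,\;p(x_1-y_0)\},\qquad\theta=\frac{1-\kappa}{8L},\qquad\zeta=\frac{x_0}{\theta(y_0-y_1)},$$
and choose integers $M$ and $J$ with
\begin{equation}\label{eq:MJ}
(1-\theta)^{M-2}L\leq\tfrac14\min\{1-\kappa,d\},\qquad\zeta L/J\leq\theta d/4.
\end{equation}

The ring has $M$ main stations, each with $J$ \emph{through queues} and one \emph{exit queue}. A main station may serve its through queues at total rate $x$ and its exit queue at rate $\theta y$, for any $(x,y)\in\Pi$. Each through queue has external arrival rate $\theta/J$. Customers served at an exit queue leave the network.

Customers served at a through queue of station $j$ join relay $j$, a single-queue station of capacity $\max\{b,1/\rho\}$. From there they move to station $j+1$. They join its exit queue with probability $\theta$, and otherwise a uniformly chosen through queue.

The values of $\lambda_k$ are $1/J$ at through queues, $\theta$ at exit queues and $1$ at relays. The baseline is $b$ at the relays and $a\lambda_k$ elsewhere. The network belongs to $\mathcal N(\rho,a,b)$, and its stations are ordinary if $\Pi$ is a triangle.

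A \emph{fluid solution} is a path $Z(t)=Z(0)+\alpha t-(I-P^{\top})D(t)\geq0$, where $D$ is non-decreasing and Lipschitz with $D(0)=0$. We require a measurable maximiser $\sigma(t)$ of $v(Z(t))\cdot\sigma$ over $\A$ such that, almost everywhere,
\begin{equation}\label{eq:fluid}
D_k'(t)\leq\delta\mu_k+p\sigma_k(t),\qquad\text{with equality if }Z_k(t)>0.
\end{equation}

\begin{proposition}\label{prop:fluid}
Fix $t_0,\epsilon>0$. The fluid solutions on $[0,t_0]$ with $|Z(0)|\leq2$ form a compact set for uniform convergence. There is a constant $C$ such that, if $|Q(0)|=n\geq1$, then with probability at least $1-C/n$ the path $Q(nt)/n$ is uniformly within $\epsilon$ of a fluid solution on $[0,t_0]$. This holds for every initial sensor state.
\end{proposition}
\begin{proof}
Take sample paths with $n\to\infty$ on which the compensated transition counts and $\int(S-p)$ are uniformly $o(n)$ up to time $nt_0$. By the Arzel\`a--Ascoli theorem, the scaled queue lengths, the scaled departure counts and $n^{-1}\int_0^{nt}S\sigma$ converge along a subsequence to Lipschitz functions $Z$, $D$ and $\Sigma$.

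The increment of $\Sigma$ over $[t,t+h]$ lies in $ph\A$. Its inner product with $v(Z(t))$ is $ph\,\psi(Z(t))+O(h^2)$. So $\Sigma'/p$ is a maximiser almost everywhere. The increment of $D_k$ is at most $\delta\mu_kh$ plus that of $\Sigma_k$, with equality if $Z_k>0$ on the interval. Thus $Z$ is a fluid solution. The same argument, applied to a sequence of fluid solutions, proves compactness.

It follows by contradiction that there is a $\xi>0$ such that, for large $n$, errors of at most $\xi n$ imply the stated approximation. By (\ref{eq:mart}) and Doob's inequality, the errors exceed $\xi n$ with probability $O(1/n)$.
\end{proof}

Let $A_j$ be the total fluid in the through queues of station $j$, let $A_j^\ast$ be the largest of their contents, and let $B_j$ be the fluid in the exit queue. Let $f_j\leq L$ be the total departure rate from these through queues. We call station $j$ \emph{blocked} if
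$$\Phi_j:=B_j-\zeta A_j^\ast>0,$$
and \emph{balanced} if its through queues are equal. Statements about rates are meant almost everywhere.

\begin{proposition}\label{prop:facts}
Every fluid solution has the following properties.
\begin{enumerate}
\item A relay empties within a time proportional to its content and stays empty. A balanced station stays balanced.
\item Let the relays be empty. Station $j$ uses $(x,y)=(0,y_0)$ if $\Phi_j>0$, so that $f_j\leq\kappa$. It uses $x=x_0$ if $\Phi_j<0$. It uses a point of the upper edge if $B_j>0$.
\item Let the relays be empty. While $f_{j-1}\leq1$, station $j$ empties within a time proportional to its content. It then stays empty, with $f_j=\theta+(1-\theta)f_{j-1}\leq1$.
\item While station $j$ is blocked, the fluid outside station $j$ vanishes within a time proportional to its amount, and remains zero.
\end{enumerate}
\end{proposition}
\begin{proof}
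A non-empty relay decreases at rate at least $\delta b-L>0$. The through queues of a station have the same input and baseline, and a strictly shorter one has $\sigma_k=0$. So the gap between two of them cannot grow. This proves part 1.

With empty relays, station $j$ maximises $A_j^\ast x+\theta B_jy$ over $\Pi$. The value at $(0,y_0)$ exceeds that at $(x_0,y_1)$ by $\theta(y_0-y_1)\Phi_j$, which gives part 2.

In part 3, each queue $k$ of the station has input rate at most $\lambda_k$ and pressure $Z_k$. Summing over these queues, $\frac12\sum Z_k^2$ has derivative at most $(1-\kappa-p/\rho)\sum\lambda_kZ_k$. Hence the Euclidean norm decreases at a fixed positive rate while it is positive.

For part 4, wait until the relays are empty and apply part 3 to stations $j+1,j+2,\dots$ in turn. As $Z$ is Lipschitz, the total time is at most a constant times the initial amount.
\end{proof}

Put $c=\theta d/(4(2L+M))$. Let $\mathcal C_j$ be the cone of states $z$ in which all fluid is at station $j$, this station is balanced, and $\Phi_j\geq c|z|$.

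\begin{proposition}\label{prop:cycle}
There is a $t^\ast<\infty$ with the following property. If $Z(0)\in\mathcal C_j$ and $|Z(0)|=1$, then there is a $t_2\leq t^\ast$ such that $|Z|\geq1$ on $[0,t_2]$ and
$$Z(t_2)\in\mathcal C_{j+1},\qquad\Phi_{j+1}(t_2)\geq3c|Z(t_2)|,\qquad|Z(t_2)|\geq1+2\theta.$$
\end{proposition}
\begin{proof}
Take $j=1$. The relays stay empty and all stations stay balanced. Since $|A_k'|\leq L$, Equation~(\ref{eq:MJ}) gives
\begin{equation}\label{eq:Phi}
|\Phi_k'-B_k'|\leq\theta d/4\qquad\text{for all }k.
\end{equation}

While station $1$ is blocked, the other stations are empty and $1-(1-\theta)^{M-1}\leq f_M\leq1$. Thus
\begin{equation}\label{eq:down}
\Phi_1'\leq\theta(1-\kappa-py_0)+\theta d/4\leq-3\theta d/4,
\end{equation}
and $|Z|'\geq f_M-\kappa-\theta L>0$. So $\Phi_1$ reaches zero at a time $t_1\leq2/(\theta d)$. At that time $|Z|\geq1$, and hence $A_1>0$ and $B_1>0$.

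We show that station $2$ becomes blocked immediately. Take any $h>0$ such that $A_1,B_1>0$ on $[t_1,t_1+h]$. Write $(x,y)$ for the action of station $1$, and denote averages over this interval by bars. Stations $2,\dots,M$ are empty at $t_1$, so $\bar f_k\leq\theta+(1-\theta)\bar f_{k-1}$ for these stations. By (\ref{eq:MJ}), $\bar f_M\leq1+d/4$. If $\Phi_1(t_1+h)\geq0$, then (\ref{eq:Phi}) gives
\begin{equation}\label{eq:y}
\kappa+p\bar y\leq\bar f_M+d/4\leq\kappa+p/\rho.
\end{equation}
As $(\bar x,\bar y)$ lies on the upper edge, $\bar x\geq x_1$. If $\Phi_1(t_1+h)<0$, apply this argument up to the last zero of $\Phi_1$, after which $x=x_0$. In both cases $\bar f_1\geq\kappa+px_1$. Therefore
\begin{equation}\label{eq:up}
\Phi_2(t_1+h)/h\geq\theta p(x_1-y_0)-\theta d/4\geq3\theta d/4.
\end{equation}

Now consider the maximal interval after $t_1$ on which $\Phi_2>0$ and $A_1>0$. On it, stations $3,\dots,M$ stay empty and $1-(1-\theta)^{M-2}\leq f_M\leq1$. By (\ref{eq:down}), $\Phi_1$ cannot become positive. At almost every time, either $\Phi_1<0$ and $x=x_0$, or $\Phi_1=\Phi_1'=0$. In the second case $B_1>0$ and (\ref{eq:y}) holds without the bars. Hence $x\geq x_1$ almost everywhere, which gives
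$$\Phi_2'\geq3\theta d/4,\qquad A_1'\leq-d,\qquad|Z|'\geq f_M-\kappa-2\theta L\geq(1-\kappa)/2.$$
The interval thus ends at a time $t_2\leq t_1+(1+Lt_1)/d$ with $A_1=0$. As $\Phi_1\leq0$, also $B_1=0$, and all fluid is at station $2$.

Station $1$ releases fluid at rate at most $2L$, so $t_2-t_1\geq|Z(t_1)|/(2L)\geq1/(2L)$. This gives $|Z(t_2)|\geq1+(1-\kappa)/(4L)=1+2\theta$. The total external arrival rate is at most $M$, so also $|Z(t_2)|\leq(2L+M)(t_2-t_1)$. The bound on $\Phi_2'$ now gives $\Phi_2(t_2)\geq3c|Z(t_2)|$.
\end{proof}

\begin{theorem}\label{thm:bp}
Let $0<\rho<1$ and $1<a\leq\min\{b,1/\rho\}$. Consider back-pressure under a renewal schedule with vacation fraction $\delta$, and let $\delta_0,\delta_1$ be given by (\ref{eq:deltas}).
\begin{enumerate}
\item If $\delta<\delta_0$ or $\delta>1/a$, then every network in $\mathcal N(\rho,a,b)$ is stable.
\item If $\delta_0<\delta<1/a$, then there is a network in $\mathcal N(\rho,a,b)$ in which $|Q(t)|\to\infty$ with positive probability, from every initial state. If also $\delta>\delta_1$, its stations can be taken to be ordinary.
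\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is Proposition~\ref{prop:bpsafe}. For part 2 we use the ring above.

We claim that there is an $\eta>0$ with the following property. Every fluid solution that starts within $2\eta$ of a unit vector of $\mathcal C_j$ reaches, by time $t^\ast+1$, a point of $\mathcal C_{j+1}$ of norm at least $1+\theta$, and has norm at least $1/2$ until then.

If not, take counterexamples $Z^n$ with $\eta\to0$. A subsequence converges to a solution $Z$ as in Proposition~\ref{prop:cycle}, with associated time $t_2$. For large $n$, station $j$ is blocked in $Z^n$ on a fixed initial interval. By Proposition~\ref{prop:facts}, station $j+1$ empties in this interval and is balanced from then on. Station $j+1$ is blocked in $Z^n$ on a fixed interval starting at $t_2$, and the fluid outside it at time $t_2$ tends to zero. By part 4 of Proposition~\ref{prop:facts}, this fluid vanishes at a time $t_2+o(1)$. At that time $Z^n\in\mathcal C_{j+1}$ and $|Z^n|\geq1+\theta$. Uniform convergence gives $|Z^n|\geq1/2$ until then. This contradiction proves the claim.

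Suppose now that $|Q(0)|=n$ and that $Q(0)/n$ is within $\eta$ of a unit vector of $\mathcal C_j$. Let $\tau$ be the first time at which $|Q|\geq(1+\theta/2)n$ and $Q/|Q|$ is within $\eta$ of a unit vector of $\mathcal C_{j+1}$. Apply Proposition~\ref{prop:fluid} with $t_0=t^\ast+1$ and $\epsilon=\min\{\eta/4,\theta/2\}$. With probability at least $1-C/n$, we have $\tau<\infty$ and $|Q|\geq n/3$ on $[0,\tau]$.

Restart at $\tau$ and repeat. The probability that any round fails is at most $\sum_{k\geq0}Cn^{-1}(1+\theta/2)^{-k}$, which is less than one for large $n$. If no round fails, $|Q(t)|\to\infty$. Finally, the state with $n$ customers in the exit queue of station $1$ and none elsewhere lies in $\mathcal C_1$. It can be reached from any state during a vacation, since the baseline Jackson network is irreducible.
\end{proof}

Taking $a=1/\rho$ and $b$ large gives the following consequence.

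\begin{corollary}
Let $0<\rho<1$ and take any renewal schedule with $\delta<\rho$. There is a network of ordinary stations, with load at most $\rho$ and all baseline utilisations at most $\rho$, in which back-pressure has $g=\infty$.
\end{corollary}

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} evaluates the thresholds of Theorem~\ref{thm:bp} in three cases, ordered by load. The entries are rounded values of the formulas.

\begin{table}[h]
\centering
\caption{Back-pressure is unstable in some network of $\mathcal N(\rho,a,b)$ when $\delta_0<\delta<1/a$. Ordinary stations suffice when $\delta_1<\delta<1/a$.}\label{tab}
\medskip
\begin{tabular}{|l|ccc|ccc|}
\hline
Case & $\rho$ & $a$ & $b$ & $\delta_0$ & $\delta_1$ & $1/a$\\
\hline
Case 1 & 0.1 & 10 & 1000 & 0.010 & 0.057 & 0.100\\
Case 2 & 0.8 & 1.25 & 20 & 0.063 & 0.286 & 0.800\\
Case 3 & 0.9 & 1.1 & 2 & 0.552 & 0.881 & 0.909\\
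\hline
\end{tabular}
\end{table}

The harmful range is non-empty exactly when $b>a+(a-1)/\rho$, and it widens as $b$ grows. The danger therefore comes from a baseline whose spare capacity is spread unevenly. The thresholds depend on $\beta$ and $T$ only through $\delta$, so shorter and more frequent vacations do not remove it. We do not claim that $\delta_1$ is sharp for ordinary stations. In all three cases the water-filling policy is stable for every $\delta$, with the bound of Theorem~\ref{thm:safe}.

\end{document}
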